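# WHICH TOLERANCES DOES A GIVEN PROBLEM ADMIT? A ZERO–ONE LAW AND A GAP THEOREM FOR SECOND-ORDER PROXIMAL METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We fix a solvable problem and ask which tolerances $\varepsilon_k$ make every run of the approximate second-order proximal method converge weakly to a solution. The steps $\lambda_k$ are bounded away from zero, and the inertia is bounded by a constant less than $1/3$. For monotone bifunctions that are concave in the first variable, and for $\varepsilon$-enlargements of maximal monotone operators, the criterion $\sum\lambda_k\varepsilon_k<+\infty$ is necessary whenever the solution set is not affine. If it is affine and the dimension is finite, $\varepsilon_k\to0$ is enough. For convex minimization in a Hilbert space with bounded steps, either every null sequence works or no sequence with $k\varepsilon_k\to+\infty$ does. This threshold is exact for nonincreasing sequences. Intermediate thresholds appear when concavity, or the minimization structure, is dropped.

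*Key words and phrases:* Equilibrium, Proximal method, Nonsummable errors, Enlargement, Polar set.

2020 *Mathematics Subject Classification.* Primary, 90C25; Secondary, 47H05, 65K15.

## 1. INTRODUCTION AND PRELIMINARIES

Equilibrium problems give a common form to convex minimization, saddle-point problems and variational inequalities. Proximal methods treat them through regularized subproblems, which are solved up to a tolerance, and convergence theorems usually require the tolerances to be summable. We study how far this requirement can be relaxed for one given problem.

Let $\mathcal H$ be a real Hilbert space and $C\subset\mathcal H$ a nonempty closed convex set. Let $F:C\times C\to\mathbb R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. The equilibrium problem asks for $\bar x\in C$ with $F(\bar x,y)\ge0$ for all $y\in C$. Moudafi [10] proposed to set $y_k=x_k+\alpha_k(x_k-x_{k-1})$ and to find $x_{k+1}\in C$ with

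$$F(x_{k+1},y)+\lambda_k^{-1}\langle x_{k+1}-y_k,\,y-x_{k+1}\rangle\ge-\varepsilon_k\qquad\forall y\in C.\tag{1.1}$$

His convergence theorem assumes

$$\sum_k\lambda_k\varepsilon_k<+\infty,\tag{1.2}$$

a criterion that he describes as typically needed. For which problems is it needed, and what replaces it for the others?

To cover the applications in [10] as well, we write the iteration as

$$v_{k+1}:=\lambda_k^{-1}(y_k-x_{k+1})\in E_{\varepsilon_k}(x_{k+1}),\qquad k\ge1,\tag{1.3}$$

in one of three settings.

- $(EP)$ $E_\varepsilon(x)=\{v: F(x,y)\ge\langle v,y-x\rangle-\varepsilon\ \ \forall y\in C\}$ for $x\in C$, and $E_\varepsilon(x)=\emptyset$ otherwise. This is (1.1).
- $(CO)$ $E_\varepsilon=\partial_\varepsilon f$, the approximate subdifferential of a proper convex lower semicontinuous function $f$. For $f$ with closed domain $C$, this is (1.1) with $F(x,y)=f(y)-f(x)$.
- $(MI)$ $E_\varepsilon=A^\varepsilon$, where $A$ is maximal monotone and $A^\varepsilon(x)=\{v:\langle v-\pi,x-p\rangle\ge-\varepsilon\ \ \forall (p,\pi)\in A\}$ is its enlargement [4].

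In each setting $A:=E_0$ is maximal monotone (see [7] for $(EP)$), the solution set is $S=A^{-1}(0)$, and $A\subset E_\varepsilon\subset A^\varepsilon$. We assume throughout that

$$S\ne\emptyset,\qquad\lambda_k\ge\lambda>0,\qquad0\le\alpha_k\le\alpha<1/3.$$

The bound $1/3$ is that of Alvarez and Attouch [1].

**Definition 1.1.** A *run* is a sequence $\{x_k\}_{k\ge0}$ satisfying (1.3). A nonnegative sequence $\{\varepsilon_k\}$ is *admissible* if every run converges weakly to a point of $S$. It is *strongly admissible* if every run converges in norm to a point of $S$.

A finite run can always be continued, for instance by exact steps $x_{k+1}=(I+\lambda_kA)^{-1}y_k$.

**Definition 1.2.** Property $(T)$ holds if, for all $(x,v),(p,\pi)\in A$ and $\theta\in[0,1]$,

$$(1-\theta)v+\theta\pi\in E_\delta\big((1-\theta)x+\theta p\big),\qquad\delta=\theta(1-\theta)\langle v-\pi,x-p\rangle .$$

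For $(MI)$ this is the transportation formula [5]. It also holds for $(CO)$, and for $(EP)$ when $F$ is concave in its first variable: average the inequalities that express $v\in Ax$ and $\pi\in Ap$.

Under $(T)$ we prove that (1.2) is necessary whenever $S$ is not affine. In finite dimension every null sequence is admissible in the remaining case, so there is a zero–one law. For $(CO)$ in a Hilbert space with bounded steps, there are three cases.

1. If $S$ is not affine, the admissible sequences are exactly the summable ones.
2. If $S$ is affine and each sublevel set of $f$ lies within bounded distance of $S$, every null sequence is admissible.
3. Otherwise, no sequence with $k\varepsilon_k\to+\infty$ is admissible.

We do not determine the admissible class of each problem in the third case, but we show that the stated bound is optimal.

Earlier work on nonsummable errors mainly gives sufficient conditions. Zaslavski [13] obtained approximate minimizers of coercive functions under bounded errors. Le, Mordukhovich and Théra [9] recently treated monotone inclusions through continuity properties of $A^{-1}$. Our sufficiency statements are of this familiar kind, and the main contribution lies in the converses. Rockafellar [11] observed that nonsummable errors, measured in norm, let the iterates wander inside $S$. That argument does not apply to (1.3), which may forbid such moves, and it says nothing when the solution is unique. We know of no earlier necessary condition that applies to every noncoercive convex function with a minimizer.

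Section 2 contains the two theorems and their proofs. Section 3 gives applications, together with examples that mark the limits of both results.

## 2. THE MAIN RESULTS

**Theorem 2.1.** *Every sequence satisfying (1.2) is admissible. Moreover:*

*(i) If $(T)$ holds and $S$ is not an affine subspace, no other sequence is admissible.*

*(ii) If $S$ is an affine subspace (for instance, a point) and $\dim\mathcal H<+\infty$, every null sequence is admissible.*

**Theorem 2.2.** *Consider $(CO)$, and assume that $\lambda_k\le\Lambda<+\infty$. The following are equivalent:*

*(a) some sequence with $k\varepsilon_k\to+\infty$ is admissible;*

*(b) every null sequence is admissible;*

*(c) $S$ is affine, and $\operatorname{dist}(\cdot,S)$ is bounded on every sublevel set of $f$.*

*The following are also equivalent:*

*(a′) some sequence with $\liminf k\varepsilon_k>0$ is strongly admissible;*

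*(b′) every null sequence is strongly admissible;*

*(c′) $S$ is affine, and $\operatorname{dist}(z_n,S)\to0$ for every minimizing sequence $\{z_n\}$.*

We start with the energy estimate of [1, 10], weighted as in Attouch and Cabot [2]. Put

$$\bar\sigma=\frac{\alpha}{1-\alpha}<\frac12,\qquad c=\frac{1-2\bar\sigma}{4},\qquad\sigma_k=\alpha_k+\alpha_k\alpha_{k+1}+\cdots\le\bar\sigma,$$

and $\mu_k=(1+\sigma_{k+1})\lambda_k\in[\lambda_k,2\lambda_k]$.

**Lemma 2.3.** *Suppose that $d_k=u_k-u_{k-1}$ satisfies $d_{k+1}=\alpha_kd_k-\lambda_kv_{k+1}$, and set*

$$W_k=\tfrac{1-\sigma_k}{2}\|u_k\|^2+\tfrac{\sigma_k}{2}\|u_k+d_k\|^2+c\|d_k\|^2 .$$

*Then $\frac{1-\bar\sigma}{2}\|u_k\|^2\le W_k\le\|u_k\|^2+\|d_k\|^2$, and*

$$W_{k+1}\le W_k-c\big(\|d_k\|^2+\|d_{k+1}\|^2\big)-\mu_k\langle v_{k+1},u_{k+1}\rangle.\tag{2.1}$$

*Proof.* The bounds are immediate. Let $h_k=\frac12\|u_k\|^2-\frac12\|u_{k-1}\|^2$. Expanding the scalar product and using $2\langle d_k,d_{k+1}\rangle\le\|d_k\|^2+\|d_{k+1}\|^2$, we get

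$$-\lambda_k\langle v_{k+1},u_{k+1}\rangle\ge h_{k+1}-\alpha_kh_k+\tfrac{1-\alpha_k}{2}\|d_{k+1}\|^2-\alpha_k\|d_k\|^2 .$$

Multiply by $1+\sigma_{k+1}$ and use the identities

$$\sigma_k=\alpha_k(1+\sigma_{k+1}),\qquad W_k=\tfrac12\|u_k\|^2+\sigma_kh_k+(\sigma_k+c)\|d_k\|^2 .$$

Since $(1+\sigma_{k+1})\frac{1-\alpha_k}{2}-\sigma_{k+1}\ge1-\frac{1+\alpha}{2(1-\alpha)}=2c$, inequality (2.1) follows. $\square$

The lemma applies to $u_k=x_k-q$ for any run and any $q\in\mathcal H$. It also applies to orthogonal projections of this sequence.

**Lemma 2.4.** *Let $\{\varepsilon_k\}$ be admissible.*

*(i) There are a finite run and a number $M$ such that every run extending it satisfies $\sup_k\|x_k\|\le M$.*

*(ii) Let $e\in\mathcal H$ and $\eta>0$. Every finite run has a finite extension such that the weak limits $\bar x,\bar x'$ of any two runs extending the latter satisfy $|\langle e,\bar x-\bar x'\rangle|\le\eta$.*

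*Proof.* If (i) fails, successive extensions produce an unbounded run. If (ii) fails for some finite run, each finite extension of it can be extended further so that $\langle e,\cdot\rangle$, evaluated at the last term, changes by more than $\eta/2$. Repeating this gives a run for which $\{\langle e,x_k\rangle\}$ diverges. $\square$

*Proof of Theorem 2.1.* The first assertion is essentially that of [10]. For $z\in S$ we have $\langle v_{k+1},x_{k+1}-z\rangle\ge-\varepsilon_k$. By (1.2) and (2.1) with $u_k=x_k-z$, the sequence $\{W_k\}$ converges and $d_k\to0$. Hence $\{\|x_k-z\|\}$ converges and $v_k\to0$. Since $v_{k+1}\in A^{\varepsilon_k}(x_{k+1})$ and $A$ is maximal, all weak cluster points lie in $S$. Opial's lemma gives weak convergence.

(i) Let $\{\varepsilon_k\}$ be admissible with $\sum\lambda_k\varepsilon_k=+\infty$. We prove that $S$ is affine. Fix the finite run and the bound $M$ from Lemma 2.4(i). All runs below extend this finite run.

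*Step 1. For each $(p,\pi)\in A$, every finite run extends to a run whose weak limit minimizes $\langle\pi,\cdot\rangle$ on $S$.*

We use the tolerance to create a slowly vanishing perturbation, as in hierarchical minimization [6]. For $0\le\theta_k\le\min\{1/2,1/\lambda_k\}$, let $(x',v')\in A$ solve

$$x'+\lambda_kv'=\frac{y_k-\theta_k(p+\lambda_k\pi)}{1-\theta_k}.$$

Put $(x_{k+1},v_{k+1})=(1-\theta_k)(x',v')+\theta_k(p,\pi)$, so that $x_{k+1}+\lambda_kv_{k+1}=y_k$.

The right-hand side of the displayed equation has norm at most $2(2M+\|p\|+\|\pi\|)$. The resolvent is firmly nonexpansive and fixes $S$, so $x'$ and $v'$ are bounded independently of $k$ and $\theta_k$. Thus $\langle v'-\pi,x'-p\rangle\le L$ for a constant $L>0$. By $(T)$, the step satisfies (1.3) as soon as $\theta_k\le\varepsilon_k/L$. Because $\sum\lambda_k\varepsilon_k=+\infty$, we can meet all these bounds with $\theta_k\to0$ and $\sum\lambda_k\theta_k=+\infty$.

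The resulting run converges weakly to some $\bar x\in S$, and therefore $v_k\rightharpoonup0$. For $z\in S$, the inequality $\langle v',x'-z\rangle\ge0$ reads

$$\langle v_{k+1}-\theta_k\pi,\ x_{k+1}-z-\theta_k(p-z)\rangle\ge0 .$$

It follows that

$$\langle v_{k+1},x_{k+1}-z\rangle\ge\theta_k\big(\langle\pi,\bar x-z\rangle+o(1)\big).$$

If $\langle\pi,\bar x-z\rangle$ were positive, (2.1) would give $W_k\to-\infty$. This proves Step 1.

*Step 2. For each $\pi$ in the range of $A$, the function $\langle\pi,\cdot\rangle$ is constant on $S$.*

By Step 1, $e=-\pi$ defines a functional that is bounded above on $S$. Let $z\in S$, and let $q_t$ be the projection of $te$ on $S$. Then

$$\|q_t\|^2\le\langle q_t,z\rangle+t\langle e,q_t-z\rangle,$$

so $q_t/t\to0$ as $t\to+\infty$. Moreover, $(I+\mu A)^{-1}(te)\to q_t$ in norm as $\mu\to+\infty$ [3, Chapter 23]. The vectors $e-t^{-1}(I+\mu A)^{-1}(te)$ are positive multiples of elements of the range of $A$. For any $\eta>0$, we can therefore find such a multiple $e'$ with $\|e'+\pi\|\le\eta$.

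Take the finite extension given by Lemma 2.4(ii) for $\pi$ and $\eta$. By Step 1 it has two continuations, whose limits $\bar x$ and $\bar x'$ minimize $\langle\pi,\cdot\rangle$ and $\langle e',\cdot\rangle$ on $S$, respectively. Then

$$\langle\pi,z-\bar x\rangle\le\eta+\langle\pi,z-\bar x'\rangle\le\eta+\langle\pi+e',z-\bar x'\rangle\le\eta(1+\|z\|+M).$$

Letting $\eta\downarrow0$ shows that every $z\in S$ minimizes $\langle\pi,\cdot\rangle$ on $S$. This proves Step 2.

Now let $z,z'\in S$ and $t\in\mathbb R$. For all $(p,\pi)\in A$,

$$\langle\pi,p-z-t(z'-z)\rangle=\langle\pi,p-z\rangle\ge0 .$$

By maximality, $z+t(z'-z)\in S$. Hence $S$ is affine.

(ii) After a translation, $S$ is a linear subspace. If $v\in A^\varepsilon(x)$, then $\langle v,x-z\rangle\ge-\varepsilon$ for all $z\in S$, so $v\perp S$. Consequently $A^\varepsilon(x+z)=A^\varepsilon(x)$ for $z\in S$. The component of a run in $S$ converges, because its increments are multiplied by $\alpha_k$ at each step. The component $u_k$ in $S^\perp$ satisfies $v_{k+1}\in A^{\varepsilon_k}(u_{k+1})$. We must show that $u_k\to0$.

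Given $\eta>0$, there is $\gamma>0$ such that

$$q\perp S,\quad v\in A^\gamma(q),\quad\|v\|\le\gamma\quad\Longrightarrow\quad\|q\|\le\eta .$$

Otherwise, take counterexamples $q_j$ with $\gamma=1/j$. A cluster point of $\{q_j\}$ would be a nonzero element of $S\cap S^\perp$, so $\|q_j\|\to+\infty$. A cluster point $e$ of $q_j/\|q_j\|$ then satisfies $\langle\pi,e\rangle\le0$ for all $(p,\pi)\in A$. Hence $\langle\pi,p-e\rangle\ge0$, which gives $e\in S\cap S^\perp$ and is again impossible.

Let $k$ be so large that $\varepsilon_k\le\min\{\gamma,c\lambda\gamma^2/8\}$. If $\|v_{k+1}\|>\gamma$, then $\|d_k\|+\|d_{k+1}\|>\lambda_k\gamma$, and (2.1) gives

$$W_{k+1}\le W_k-c\lambda^2\gamma^2/4 .$$

Hence the opposite case, $\|v_{k+1}\|\le\gamma$, occurs infinitely often. In that case $\|u_{k+1}\|\le\eta$. Since $\sigma_{k+1}/2+c\le1/4$, we have $W_{k+1}\le\frac12\eta^2+\frac14(\|u_k\|+2\eta)^2$, and so

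$$\sqrt{W_{k+1}}\le\rho\sqrt{W_k}+2\eta,\qquad\rho=\big(2(1-\bar\sigma)\big)^{-1/2}<1 .$$

The two cases together give $\limsup\sqrt{W_k}\le2\eta/(1-\rho)$. As $\eta$ is arbitrary, $u_k\to0$. $\square$

The difficulty in Theorem 2.2 is to push the iterates away from a unique minimizer. A direction in which $f$ is almost flat is not sufficient, since flatness also makes $\partial_\varepsilon f$ thin in that direction. For quadratic $f$, the spectral theorem supplies a direction that balances these two effects. The next lemma replaces it for general $f$. It is a quantitative relative of Gaddum's theorem [8] that a closed convex cone which is not a subspace meets its dual cone nontrivially.

We write $K^\circ=\{w:\langle w,u\rangle\le1\ \ \forall u\in K\}$.

**Lemma 2.5.** *Let $K_0\supset K_1\supset\cdots$ be closed convex sets with $\bigcap_nK_n=\{0\}$ and $K_n\subset2K_{n+1}$. If $K_0$ contains a unit vector, then $K_n\cap(-K_n^\circ)$ contains a vector of norm $1/100$ for some $n$.*

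*Proof.* Put $\eta=1/100$, and suppose that every $K_n\cap(-K_n^\circ)$ lies in the ball of radius $\eta$. Define

$$r_n=\sup\{\|x\|:x\in K_0\cap(-K_n^\circ)\}.$$

We need two facts.

(A) *For each $n$, every unit vector has the form $w-u$ with $u\in\eta K_n$ and $w\in\eta K_n^\circ$.*

By the bipolar theorem, the closed convex hull of $K_n^\circ\cup(-K_n)$ contains the ball of radius $1/\eta$. So does the closure of $K_n^\circ-K_n$. This difference is already closed, by weak compactness, because $\|u\|^2+\|w\|^2\le\|w-u\|^2+2$ for $u\in K_n$ and $w\in K_n^\circ$.

(B) *If $\theta,\delta>0$, $u\in\theta K_0$, $w\in\theta K_n^\circ$ and $\|u+w\|\le2\delta$, then $r_n\ge(\|u\|-2\delta)/(\theta+\delta)$.*

Let $u'$ be the projection of $e=-(u+w)$ on $\delta K_0$, and let $w'=e-u'$. Then $\|u'\|\le2\delta$. For $y\in K_0$ we have

$$\delta\langle w',y\rangle\le\langle w',u'\rangle\le\|e\|^2/4\le\delta^2 .$$

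Thus $w'\in\delta K_0^\circ\subset\delta K_n^\circ$. It follows that $u+u'=-(w+w')$ belongs to $(\theta+\delta)\big(K_0\cap(-K_n^\circ)\big)$, which proves (B).

The convex set $\bigcup_nK_n^\circ$ has polar $\{0\}$, so it is dense. Apply (B) to a unit vector of $K_0$, with $\theta=1$ and $\delta=1/10$. This shows that $r_n>1/2$ for some $n$. On the other hand, $r_0\le\eta$, and $r_{n+1}\le2r_n$ because $K_{n+1}^\circ\subset2K_n^\circ$. Hence there is an index $n$ with

$$1/4<r_n\le1/2 .$$

Choose a unit vector $x\in4\big(K_0\cap(-K_n^\circ)\big)$. Using (A) at the indices $0$ and $n$, write $x=w_0-u_0=w_n-u_n$. Then

$$\|w_0\|^2=\langle w_0,x\rangle+\langle w_0,u_0\rangle\le4\eta+\eta^2,\qquad\|u_n\|^2=\langle u_n,-x\rangle+\langle u_n,w_n\rangle\le4\eta+\eta^2 .$$

Both norms are at most $1/4$. Therefore $\|u_0\|\ge3/4$ and $\|u_0+w_n\|=\|w_0+u_n\|\le1/2$. Applying (B) to $u_0$ and $w_n$, with $\theta=\eta$ and $\delta=1/4$, gives $r_n\ge25/26$. This contradicts $r_n\le1/2$. $\square$

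In the next two lemmas we consider $(CO)$ with $S=\{0\}$ and $f(0)=0$.

**Lemma 2.6.** *Let $R>0$. Suppose that $\{f\le\delta\}$ contains a vector of norm $R$ for every $\delta>0$, and that $k\varepsilon_k\ge27R^2/\lambda$ for all $k\ge N\ge1$. Then every finite run $x_0,\dots,x_N$ has an extension with $\|x_k\|>R/200$ for some $k\ge N-1$.*

*Proof.* Put $T_n=2^n\lambda N$. By convexity, the sets $K_n=R^{-1}\{f\le R^2/T_n\}$ satisfy the hypotheses of Lemma 2.5. We obtain $T\ge\lambda N$ and a vector $z$ such that

$$\|z\|=R/100,\qquad f(z)\le R^2/T,\qquad-\langle z,y\rangle\le R^2\ \text{ whenever }f(y)\le R^2/T .$$

If $R^2/T<f(y)<+\infty$, the last inequality applies to $R^2y/(Tf(y))$. Thus $-\langle z,y\rangle\le R^2+Tf(y)$ for all $y$. The convex function

$$g(y)=\max\Big\{f(y),\ \frac{2R^2-\langle z,y\rangle}{T}\Big\}$$

therefore satisfies $f\le g\le f+3R^2/T$. In particular, $\partial g\subset\partial_{3R^2/T}f$.

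Let $m=\lfloor8T/\lambda\rfloor+1$, and take $x_{k+1}=(I+\lambda_k\partial g)^{-1}y_k$ for $N\le k<N+m$. These indices satisfy $k\le9T/\lambda$. Hence $\varepsilon_k\ge3R^2/T$, and the steps satisfy (1.3).

Suppose that $\|x_k\|\le\|z\|/2$ for all $N-1\le k\le N+m$. Since $g(z)=(2R^2-\|z\|^2)/T$, we have

$$\langle v_{k+1},x_{k+1}-z\rangle\ge g(x_{k+1})-g(z)\ge\frac{\langle z,z-x_{k+1}\rangle}{T}\ge\frac{\|z\|^2}{2T}.$$

Apply (2.1) with $u_k=x_k-z$, for which $W_N\le4\|z\|^2$. It yields

$$W_{N+m}\le4\|z\|^2-\frac{m\lambda\|z\|^2}{2T}<0,$$

a contradiction. $\square$

**Lemma 2.7.** *Let $\lambda_k\le\Lambda$ and $\varepsilon_k\to0$. Every bounded run satisfies $f(x_k)\to0$ and $x_k\rightharpoonup0$. If the sublevel sets of $f$ are bounded, every run is bounded.*

*Proof.* Put $e_k=f(x_k)+\frac{c}{2\Lambda}\|d_k\|^2$. For $q\in\operatorname{dom}f$ and $u_k=x_k-q$, inequality (2.1) gives

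$$W_{k+1}\le W_k-\mu_k\big(e_{k+1}-f(q)-\varepsilon_k\big).\tag{2.2}$$

Take $q=0$. If $W_{k+1}>W_k$, then $e_{k+1}\le\varepsilon_k$. When the sublevel sets are bounded, this bounds $x_{k+1}$ and $d_{k+1}$, and hence $W_{k+1}$. The last assertion follows.

For a bounded run, let $B=\sup_kW_k$ with $q=0$. Fix $m$, and for large $n$ put $\delta_n=\sup_{k\ge n-m}\varepsilon_k$. Let $N$ minimize $e_k$ over $n-m<k\le n$. Summing (2.2) over $n-m\le k<n$ gives

$$e_N\le\delta_n+\frac{B}{m\lambda}.$$

Next we use an iterate as comparison point, as in [12]. For $q=x_N$ we have $W_N\le2\Lambda e_N/c$ and $f(q)\le e_N$. Summing (2.2) again gives

$$\sum_{k=N}^{n-1}\mu_k(e_{k+1}-e_N)\le\frac{2\Lambda}{c}e_N+2\Lambda m\delta_n .$$

All terms on the left are nonnegative. Therefore

$$\limsup_ne_n\le\Big(1+\frac{2\Lambda}{c\lambda}\Big)\frac{B}{m\lambda}.$$

As $m$ is arbitrary, $f(x_n)\to0$. By weak lower semicontinuity, $0$ is the only weak cluster point. $\square$

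*Proof of Theorem 2.2.* The choice $\varepsilon_k=k^{-1/2}$ shows that (b) implies (a) and that (b′) implies (a′). By Theorem 2.1(i), each of (a) and (a′) implies that $S$ is affine.

We may thus assume that $S$ is a linear subspace and that $\min f=0$. Then $f$ is invariant under translations by $S$. As before, the component of a run in $S$ converges in norm. The components in $S^\perp$ are exactly the runs for the restriction of $f$ to $S^\perp$. This reduces the proof to the case $S=\{0\}$.

By convexity, if one set $\{f\le\delta\}$ with $\delta>0$ is bounded, then all sublevel sets are bounded. In particular, (c′) implies (c). Lemma 2.7 now shows that (c) implies (b) and that (c′) implies (b′).

Suppose that (c) fails and $k\varepsilon_k\to+\infty$. For every $R$, Lemma 2.6 applies for all large $N$. Using it successively for $R=1,2,\dots$, with exact steps in between, we construct an unbounded run. Hence (a) implies (c).

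Finally, suppose that (c′) fails and $\liminf k\varepsilon_k>0$. Then Lemma 2.6 applies for one small $R>0$ and all large $N$. It gives a run with $\|x_k\|>R/200$ infinitely often. Hence (a′) implies (c′). $\square$

## 3. APPLICATIONS

**3.1. Convex Optimization.** In this subsection $\lambda_k\le\Lambda$.

Consider first $f(x)=\frac12\|Lx-b\|^2$, where $L$ is bounded and linear and $f$ has a minimizer. The set $S$ is affine, and (c) and (c′) both say that $L$ has closed range. If it does, every null sequence is strongly admissible. If it does not, the tolerances $\varepsilon_k=(\log k)/k$ already allow an unbounded run.

The threshold in Theorem 2.2(a) is exact in the following sense.

**Proposition 3.1.** *A nonincreasing sequence $\{\varepsilon_k\}$ is admissible for some function $f$ on $\ell^2$ that has a minimizer and violates (c) if, and only if, $\liminf k\varepsilon_k<+\infty$.*

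*Proof.* Necessity is Theorem 2.2. Conversely, choose $M$ and indices $n_j$ with $n_j\varepsilon_{n_j}\le M$ and $n_{j+1}\ge(j+1)n_j$. Denote coordinates by superscripts, and put

$$f(x)=\sum_j\frac{|x^j|}{n_j}.$$

Then $S=\{0\}$ and $\{f\le1\}$ is unbounded. We have $v\in\partial_\varepsilon f(x)$ exactly when

$$|v^j|\le1/n_j\ \text{ for all }j,\qquad\sum_j\big(|x^j|/n_j-v^jx^j\big)\le\varepsilon .$$

Since $\varepsilon_k\to0$, Lemma 2.7 reduces the proof to showing that every run is bounded.

Let $P_j$ be the projection on the first $j$ coordinates, and let $Q_j=I-P_j$. From $\|Q_jv_k\|\le2/n_{j+1}$ we get

$$\|Q_jd_k\|\le3^{1-k}\|d_1\|+3\Lambda/n_{j+1}.$$

Hence $\|Q_jx_k\|$ and $\|Q_jd_k\|$ are at most some constant $B$, independent of $j$, for $k\le n_{j+1}$.

Let $W_k^j$ be the energy of Lemma 2.3 for $u_k=P_jx_k$. For $k\ge n_j$ we have

$$\langle P_jv_{k+1},P_jx_{k+1}\rangle\ge f(P_jx_{k+1})-\varepsilon_k\ge\big(\|P_jx_{k+1}\|-M\big)/n_j .$$

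By (2.1), $W^j_{k+1}\le W^j_k-\lambda/n_j$ unless both $\|P_jx_{k+1}\|\le M+1$ and $c\|P_jd_{k+1}\|^2\le2\Lambda(M+1)$. In that case $W^j_{k+1}\le B'$, with $B'$ independent of $j$. Thus

$$W^j_k\le\max\{B',\ W^j_{n_j}-\lambda(k-n_j)/n_j\},\qquad k\ge n_j .$$

The energy is additive over coordinates, so

$$W^{j+1}_{n_{j+1}}\le\max\{B',\ W^j_{n_j}-\lambda j\}+2B^2 .$$

Therefore $\{W^j_{n_j}\}$ is bounded. Both $P_jx_k$ and $Q_jx_k$ are then uniformly bounded for $n_j\le k\le n_{j+1}$. $\square$

In particular, $\varepsilon_k=1/k$ is admissible for a problem that does not admit all null sequences. So the zero–one law fails in infinite dimension. At the other extreme, (1.2) can be necessary even though the solution is unique.

**Example 3.2.** Let $a=(1/j)_{j\ge1}\in\ell^2$. Put $f=\langle a,\cdot\rangle$ on the nonnegative orthant and $f=+\infty$ elsewhere, so that $S=\{0\}$. Suppose that a nonsummable sequence is admissible. Take $x_0,\dots,x_N$ and $M$ from Lemma 2.4(i), and set $\theta_k=\min\{1,\varepsilon_k/(2M+\Lambda)\}$.

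For a fixed basis vector $b_j$, continue the run by

$$x_{k+1}=\big(y_k+\lambda_k(\theta_kb_j-a)\big)_+ .$$

Then $v_{k+1}+\theta_kb_j\in\partial f(x_{k+1})$. Hence (1.3) holds with tolerance $\theta_kx^j_{k+1}\le\theta_k(2M+\Lambda)\le\varepsilon_k$. Moreover,

$$d^j_{k+1}\ge\alpha_kd^j_k+\lambda_k(\theta_k-1/j).$$

For fixed $n$, it follows that $\liminf_{j\to\infty}x_n^j\ge\lambda\sum_{k=N}^{n-1}\theta_k$. This exceeds $M$ for large $n$, a contradiction.

**3.2. Monotone Inclusion.** Property $(T)$ always holds for $(MI)$. In finite dimension, Theorem 2.1 therefore decides the admissibility of every null sequence, for every solvable monotone inclusion. The same is true of (1.1) for convex–concave saddle problems and affine monotone variational inequalities, whose usual bifunctions are concave in the first variable.

In infinite dimension, the gap of Theorem 2.2 does not extend to $(MI)$: every exponent in $(0,1)$ can be critical.

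**Example 3.3.** Let $\alpha_k=0$, $\lambda_k=1$ and $0<\beta<1$. Regard $\ell^2(\mathbb C)$ as a real Hilbert space, and put

$$Q=\operatorname{diag}(j^{\beta-2}),\qquad A=Q+\operatorname{diag}(i\,j^{-1/2}).$$

We claim that $\varepsilon_k=k^{-\gamma}$, with $\gamma>0$, is admissible exactly when $\gamma\ge\beta$.

Here $S=\{0\}$ and $A^\varepsilon(x)=Ax+\{Q^{1/2}\xi:\|\xi\|^2\le4\varepsilon\}$. With $J=(I+A)^{-1}=\operatorname{diag}(J_j)$, the runs are

$$x_{k+1}=J(x_k+Q^{1/2}\xi_k),\qquad\|\xi_k\|\le2k^{-\gamma/2}.$$

We have $e^{-3/(2j)}\le|J_j|\le e^{-1/(4j)}$. In particular, $\|J^mQ^{1/2}\|\le\kappa\,m^{\beta/2-1}$ for a constant $\kappa$.

If $\gamma\ge\beta$, then

$$\|x_{n+1}\|\le\|x_1\|+2\kappa\sum_{k=1}^n(n+1-k)^{\beta/2-1}k^{-\beta/2},$$

which is bounded. Each coordinate tends to zero, so $x_n\rightharpoonup0$.

If $\gamma<\beta$, take any finite run ending at $x_N$, and let $j>N$. For $N\le k\le j$, choose $\xi_k$ of norm $k^{-\gamma/2}$, supported on the $j$-th coordinate, with $J_j^{\,j+1-k}\xi_k^j>0$. Then

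$$\|x_{j+1}\|\ge e^{-3/2}(j-N)\,j^{(\beta-\gamma)/2-1}-\|x_N\|,$$

which tends to $+\infty$ with $j$. By Lemma 2.4(i), the sequence is not admissible.

**3.3. General Bifunctions.** Without concavity, the zero–one law fails even in the plane.

**Example 3.4.** Let $\alpha_k=0$, $\lambda_k=1$, $C=\mathbb R^2$ and $1<p<+\infty$. Put $D(s)=(|s|-1)_+$. Let $\omega(s,r)=\min\{1,|r|^{2p}\}$ if $|s|<1$, and $\omega(s,r)=1$ otherwise. Define

$$F\big((s,r),(s',r')\big)=\tfrac12(r'^2-r^2)+\omega(s,r)\big(D(s')-D(s)\big).$$

This bifunction is monotone, because $D(s')>D(s)$ forces $\omega(s',r')=1$. It is upper semicontinuous in the first variable, and convex and continuous in the second. The solution set is $[-1,1]\times\{0\}$. We claim that $\{\varepsilon_k\}$ is admissible exactly when $\sum\varepsilon_k^p<+\infty$.

If $|s|<1$, then $(a,b)\in E_\varepsilon(s,r)$ means

$$|a|\le\omega(s,r),\qquad|a|-as+\tfrac12(b-r)^2\le\varepsilon.\tag{3.1}$$

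If $|s|\ge1$, it implies $a\in\partial_\varepsilon D(s)$ and $\frac12(b-r)^2\le\varepsilon$.

Suppose that $\sum\varepsilon_k^p<+\infty$. Every run satisfies $|r_{k+1}|\le\frac12|r_k|+\sqrt{\varepsilon_k}$, so $\sum|r_k|^{2p}<+\infty$. By (3.1), the increments of $\{s_k\}$ that end in $(-1,1)$ have finite total length.

When $s_{k+1}\ge1$, test the inclusion $s_k-s_{k+1}\in\partial_{\varepsilon_k}D(s_{k+1})$ at $1$ and at $-1$. This gives

$$D(s_{k+1})\le\max\{2\varepsilon_k,\ D(s_k)-\tfrac12\},\qquad s_{k+1}-s_k\le\varepsilon_k/2 .$$

The case $s_{k+1}\le-1$ is symmetric. Hence $D(s_k)\to0$, and each compact nondegenerate subinterval of $(-1,1)$ is crossed only finitely often. The run therefore converges to a solution.

Suppose now that $\sum\varepsilon_k^p=+\infty$. We may assume that $\varepsilon_k\le1$. Starting from the origin, put

$$r_{k+1}=\tfrac12\big(r_k+\sqrt{\varepsilon_k}\big),\qquad s_{k+1}=s_k\pm(\varepsilon_k/4)^p .$$

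These steps satisfy (3.1) as long as $|s_{k+1}|<1$. Choose the sign $+$ until $s_k\ge1/2$, then the sign $-$ until $s_k\le-1/2$, and so on. This gives a divergent run.
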